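# How much can be extrapolated? A sharp lower bound for SIMEX estimation of a distribution function with heteroscedastic normal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The simulation extrapolation (SIMEX) estimator of a distribution function $F$ at a point $x$ is computed from an equally weighted curve, which records how the naive estimate at $x$ responds to added noise. We determine the accuracy attainable by *any* function of this curve. The errors are normal with known standard deviations $\sigma_j$, $\tau=\max_j\sigma_j\le1$, and $F$ has Hölder smoothness $\beta>1$. If some negative moment of the ratios $\sigma_j/\tau$ is bounded, the best worst-case mean squared error has exact order $n^{-1}+(\tau^2/\log n)^\beta$, both at a point and integrated over an interval. This covers designs in which Fourier-type deconvolution is root-$n$ consistent while every extrapolant converges at best logarithmically. For designs with two error levels, $1$ and $\eta\le n^{-1/2}$, and with no tail restriction on $F$, the best pointwise rate jumps from logarithmic to root-$n$ when the proportion of precise observations reaches one half.

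**Keywords:** Smooth distribution function; Measurement errors; Heteroscedasticity; SIMEX; Minimax lower bound; Mellin transform

## 1. Introduction

When measurements differ in precision, the more precise ones can make deconvolution much easier. Whether a particular correction method benefits from them is a separate question. This paper answers it for the SIMEX estimator of a distribution function.

For homoscedastic normal errors, the optimal rates are logarithmic (Carroll and Hall, 1988; Fan, 1991). Distribution functions were studied further by Hall and Lahiri (2008) and Dattner et al. (2011). Faster rates under a shrinking common variance were obtained by Fan (1992), Delaigle (2008) and, in Wasserstein distance, Durot and Mukherjee (2024). Delaigle and Meister (2008) constructed a rate-optimal density estimator for heteroscedastic errors. They showed that normal errors permit polynomial rates when enough variances are small.

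SIMEX was introduced by Cook and Stefanski (1994) and applied to distribution functions by Stefanski and Bay (1996). Wang, Fan and Wang (2010) developed both a Fourier-type estimator and a SIMEX estimator for heteroscedastic errors. Assuming an exact polynomial extrapolant, they stated that the latter has the error-free asymptotic variance $F(1-F)/n$, and they asked at what error level the method remains feasible. Jochmans and Weidner (2024) attained this variance by bias correction when $F$ has four derivatives and $n\tau^8\to0$, under further regularity conditions. One of their proposals is a linear extrapolation of the same curve. More recently, Li et al. (2026) reported poor behavior of quadratic extrapolation and turned to quantile curves.

It is natural to blame the extrapolant for the deficiencies of SIMEX. We show that under heteroscedasticity the information can be lost before extrapolation begins. The lower bounds cited above cannot detect this loss, because they apply to all estimators, and the full sample may allow root-$n$ estimation. We therefore treat the SIMEX curve itself as the observation. To our knowledge, its minimax risk has not been determined before.

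Section 2 gives a benchmark for the Fourier-type method and the main theorem. Section 3 presents examples separating the two methods. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2. Estimation methods and their limits

We observe
$$Y_j=X_j+\sigma_jZ_j,\qquad j=1,\dots,n,\quad n\ge2,$$
where $X_j\sim F$ and $Z_j\sim N(0,1)$ are all independent. The numbers $\sigma_j>0$ are known and may depend on $n$. Throughout, $\tau=\max_j\sigma_j\le1$.

Fix an integer $m\ge0$, $0<\alpha\le1$ and $L>0$. As in Wang et al. (2010), let $\mathcal F$ be the class of distribution functions whose densities satisfy
$$|f^{(m)}(u)-f^{(m)}(v)|\le L|u-v|^\alpha .$$
Put $\beta=m+\alpha+1$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $k^{\rm ft}(\omega)=\int e^{i\omega u}k(u)\,du$.

### 2.1. Fourier-type deconvolution

Let $\nu(t)=\sum_je^{-\sigma_j^2t^2}$. The Fourier-type estimator of Wang et al. (2010) is
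$$\widehat F_{\rm Fourier}(x)=\frac12+\frac1\pi\sum_{j=1}^n\int_0^\infty\frac{\sin\{t(x-Y_j)\}}{t}\,\frac{K^{\rm ft}(ht)e^{-\sigma_j^2t^2/2}}{\nu(t)}\,dt. \tag{1}$$
We take $K^{\rm ft}$ real, even, infinitely differentiable, supported in $[-1,1]$ and equal to one near zero. The following routine bound serves only as a benchmark.

**Proposition 1.** *For $0<h\le1$,*
$$\sup_{x}\sup_{F\in\mathcal F}E\{\widehat F_{\rm Fourier}(x)-F(x)\}^2\le C\Big\{h^{2\beta}+\frac1n+\int_1^{1/h}\frac{dt}{t^2\nu(t)}\Big\},$$
*where $C$ depends only on $m,\alpha,L$ and $K$.*

### 2.2. SIMEX

The SIMEX curve at $x$, equation (6) of Wang et al. (2010), is
$$\widehat G(x,\lambda)=\frac1n\sum_{j=1}^n\Phi\Big(\frac{T_j}{\sqrt\lambda}\Big),\qquad T_j=\frac{x-Y_j}{\sigma_j},\quad\lambda>0. \tag{2}$$
They fit a quadratic in $\lambda$ and evaluate it at $\lambda=-1$.

We call $\widehat F$ an *extrapolation estimator* if $\widehat F(x)$ is a measurable function of $x$ and the whole curve $\{\widehat G(x,\lambda):\lambda>0\}$. The function may be nonlinear and may depend in any way on $n$, $\mathcal F$ and $\sigma_1,\dots,\sigma_n$. For a probability measure $\mu$ on $[-1,1]$, let
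$$R_n(\mu)=\inf_{\widehat F}\sup_{F\in\mathcal F}\int E\{\widehat F(x)-F(x)\}^2\mu(dx),$$
with the infimum over extrapolation estimators. A point mass gives the pointwise risk, and the uniform measure gives the integrated risk.

For the upper bound we use a tapered Taylor expansion about $\lambda=1$. Fix a smooth $w:[0,\infty)\to[0,1]$ with $w=1$ on $[0,1]$ and $w=0$ on $[2,\infty)$, and set
$$\widehat F_d(x)=\sum_{k=0}^{2d-1}w\Big(\frac kd\Big)\frac{(-2)^k}{k!}\,\partial_\lambda^k\widehat G(x,1),\qquad d=m+1+\Big\lfloor\frac{\log n}{24\beta}\Big\rfloor. \tag{3}$$
For the lower bound we assume that, for some $a>0$ and $A<\infty$,
$$\frac1n\sum_{j=1}^n\Big(\frac\tau{\sigma_j}\Big)^a\le A. \tag{D}$$
The exponent $a$ may be arbitrarily small. No other regularity of the design is needed.

**Theorem 1.** *Let $\varepsilon_n=n^{-1}+(\tau^2/\log n)^\beta$.*

*(a) For every design, $\sup_x\sup_{F\in\mathcal F}E\{\widehat F_d(x)-F(x)\}^2\le C\varepsilon_n$, where $C$ depends only on $m,\alpha,L$.*

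*(b) Under (D), $R_n(\mu)\ge c\,\varepsilon_n$ for every $\mu$, where $c>0$ depends only on $m,\alpha,L,a,A$. For any $0<r<a$, the bound remains true over densities in the class with $f(u)\le C'(1+|u|)^{-1-r}$, for suitable $c,C'$ that also depend on $r$.*

**Remark 1.** For fixed equal variances, $(\log n)^{-\beta}$ is the classical rate. The content of (b) is that SIMEX stays at the rate belonging to the *largest* variance, even when many variances are close to zero.

**Remark 2.** The curve is a symmetric function of $T_1,\dots,T_n$. The average law of these variables is a scale mixture of the law of $x-X$, convolved with $N(0,1)$. We construct a perturbation of $F$ whose low frequencies cancel exactly in this scale mixture, although they are present in its individual components. The normal convolution hides the remaining frequencies. A second argument shows that knowing the list of variances does not undo the cancellation.

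Theorem 1 answers the feasibility question of Wang et al. (2010) in the worst-case sense. Let $F_n$ be the empirical distribution function of the unobserved $X_j$, and put $\tau_n^*=n^{-1/(2\beta)}\sqrt{\log n}$.

**Corollary 1.** *Consider designs satisfying (D) with fixed $a,A$, write $\tau=\tau_n$, and fix $x\in[-1,1]$.*

*(a) If $\tau_n/\tau_n^*\to0$, then $\sup_{F\in\mathcal F}nE\{\widehat F_d(x)-F_n(x)\}^2\to0$. In particular, the asymptotic variance $F(x)\{1-F(x)\}/n$ is attained.*

*(b) If $\tau_n/\tau_n^*\to\infty$, then all intervals $I_n$ of length $O(n^{-1/2})$ computed from the curve at $x$ satisfy $\inf_{F\in\mathcal F}P\{F(x)\in I_n\}\to0$.*

**Remark 3.** Exactness of a polynomial extrapolant is a very restrictive assumption here. The function $E\widehat G(x,\lambda)$ is bounded and real analytic for $\lambda>0$. It can therefore agree with a polynomial on an interval only if it is constant.

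## 3. Examples

### 3.1. Variances that accumulate at zero

Let $\sigma_j=(j/n)^{1/b}$ for a fixed $b>0$. Condition (D) holds with $a=b/2$ and $A=2$. Counting the indices with $\sigma_j\le1/t$ gives $\nu(t)\ge nt^{-b}/(2e)$ for $1\le t\le n^{1/b}$. Take $h=n^{-1/2}$ if $b\le1$, and $h=n^{-1/(2\beta+b-1)}$ otherwise. Proposition 1 and Theorem 1 then give the following worst-case mean squared errors.

| Design | Fourier-type estimator (upper bound) | Best extrapolant (exact order) |
|---|---|---|
| $b<1$ | $n^{-1}$ | $(\log n)^{-\beta}$ |
| $b=1$ | $n^{-1}\log n$ | $(\log n)^{-\beta}$ |
| $b>1$ | $n^{-2\beta/(2\beta+b-1)}$ | $(\log n)^{-\beta}$ |

The distributions used for Theorem 1(b) have polynomial tails. In the random version of this design, the logarithmic bound holds even for nearly normal distributions.

**Proposition 2.** *Let the $\sigma_j$ be independent of each other and of all $X_i,Z_i$, with $P(\sigma_j\le s)=s^b$ on $(0,1]$. Let $f_0$ be a centered normal density with sufficiently large variance, and let $\epsilon>0$. There is $c>0$, independent of $n$, such that*
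$$\sup_{F\in\mathcal F:\ |f/f_0-1|\le\epsilon}E\{\widehat F(0)-F(0)\}^2\ge c(\log n)^{-\beta}$$
*for every function $\widehat F(0)$ of the curve at zero. Here the function may depend on $b$, but not on the realized list of variances.*

In this random design, Chernoff's bound at dyadic values of $t$ gives $\nu(t)\ge cnt^{-b}$ on $[1,1/h]$, outside an event of probability $o(1/n)$. Hence (1), truncated to $[0,1]$, retains the rates in the table.

### 3.2. Two instruments

When a fixed proportion of the sample is almost free of error, (D) does not hold with fixed constants. The answer then depends on which instrument supplies the majority.

**Theorem 2.** *Suppose that $np$ of the $\sigma_j$ equal $\eta\in(0,1)$ and the others equal one. Let $R_n$ be the risk $R_n(\mu)$ for the point mass at zero.*

*(a) If $p\le p_0<1/2$, then $c(\log n)^{-\beta}\le R_n\le C(\log n)^{-\beta}$. The constants depend only on $m,\alpha,L,p_0$, and not on $\eta$.*

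*(b) If $p\ge1/2$, then $R_n\le n^{-1}+C\eta^2$, where $C$ depends only on $m,\alpha,L$.*

Thus making 49% of the observations arbitrarily precise does not improve the worst-case rate of SIMEX. When $\eta\le n^{-1/2}$, the empirical distribution function of those observations alone is root-$n$ consistent. The proof of (a) places mass at the scales $\eta^{-k}$, so it uses the absence of a tail condition in $\mathcal F$.

## 4. Discussion

Under (D), no extrapolant improves on the order $n^{-1}+(\tau^2/\log n)^\beta$. A faster method must use something other than the equally weighted curve at a single point. Even discarding data can help. In the fixed design of Section 3.1, Theorem 1(a) applied to the observations with $\sigma_j\le n^{-1/(2\beta+b)}$ gives risk $O(n^{-2\beta/(2\beta+b)})$.

The lower bounds do not cover weighted curves, grids of $\lambda$ tuned by other statistics of the $Y_j$, or methods that combine curves at different $x$, such as the quantile method of Li et al. (2026). They concern worst-case rates, and are compatible with the favorable small-sample simulations of Wang et al. (2010).

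## Appendix

We use four standard facts.

First, the densities in $\mathcal F$ are uniformly bounded (Tsybakov, 2009, proof of Theorem 1.1).

Second, if $\int H=1$ and the moments of $H$ of orders $1,\dots,m+1$ vanish, Taylor's formula gives
$$\Big|\int F(x-hy)H(y)\,dy-F(x)\Big|\le Lh^\beta\int|y|^\beta|H(y)|\,dy. \tag{4}$$

Third, suppose that two values of $F(x)$ differ by $s$, and the two laws of $\widehat F(x)$ are within total variation distance $1/2$. Then the two mean squared errors sum to at least $s^2/8$. This is Le Cam's *two-point bound*.

Fourth, if $k\in L^1$ and $k^{\rm ft}=0$ on $[-W,W]$, with $W\ge1$, then
$$\|k*\phi\|_1\le Ce^{-W^2/16}\|k\|_1. \tag{5}$$
To see this, take a smooth $\chi$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Then $k*\phi=k*\phi_W$, where $\phi_W^{\rm ft}(\omega)=e^{-\omega^2/2}\{1-\chi(\omega/W)\}$. The Cauchy–Schwarz inequality and Plancherel's identity give $\|\phi_W\|_1\le C\{\|\phi_W^{\rm ft}\|_2+\|(\phi_W^{\rm ft})'\|_2\}\le Ce^{-W^2/16}$.

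From now on $W=\sqrt{32\log n}$, so that $e^{-W^2/16}=n^{-2}$.

### Proof of Proposition 1

The mean of (1) is $\int F(x-hy)K(y)\,dy$, so (4) bounds the bias.

For the variance, split the $j$th integral at $t=1$. On $[0,1]$, the function $K^{\rm ft}(ht)e^{-\sigma_j^2t^2/2}/\nu(t)$ and its derivative are $O(1/n)$. Since the sine integral is bounded, integration by parts shows that this part is $O(1/n)$ uniformly in $Y_j$.

The density of $Y_j$ is bounded. By Plancherel's identity, the other part therefore has second moment at most $C\int_1^{1/h}e^{-\sigma_j^2t^2}\{t\nu(t)\}^{-2}dt$. Summing the variances over $j$ completes the proof. ∎

### Proof of Theorem 1(a)

Write $\widehat F_d(x)=n^{-1}\sum_j\psi(T_j)$. For $t\ne0$,
$$\Phi(t/\sqrt\lambda)-1\{t>0\}=-\operatorname{sgn}(t)\int_{|t|}^\infty(2\pi\lambda)^{-1/2}e^{-v^2/(2\lambda)}dv .$$
On the complex disc $|\lambda-1|\le1/2$ we have $\operatorname{Re}(1/\lambda)\ge2/3$, so the right side is analytic and bounded by $e^{-t^2/3}$. Cauchy's estimates give
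$$|\psi(t)-1\{t>0\}|\le\sum_{k<2d}4^ke^{-t^2/3}\le16^de^{-t^2/3}.$$
The density of $T_j$ is at most $C\sigma_j$, and $P(|X_j-x|\le\sigma_j|Z_j|)\le C\sigma_j$. Hence
$$E[\psi(T_j)-1\{X_j\le x\}]^2\le C\,256^d\tau\le Cn^{1/(4\beta)}\tau. \tag{6}$$

Next, $E\Phi(T_j/\sqrt\lambda)=EF(x-\sigma_j\sqrt{1+\lambda}\,Z_j)$. Differentiating the normal density in $\lambda$ shows that
$$E\psi(T_j)=\int F(x-\sigma_jy/\sqrt d)H_d(y)\,dy,\qquad H_d^{\rm ft}(\omega)=S_d(\omega^2).$$
Here $S_d(v)=Ew(N/d)$, with $N$ Poisson of mean $dv$; this is the Szász operator applied to $w$. Its $l$th derivative is $d^l$ times the expected $l$th forward difference of $w$ at $N/d$, with step $1/d$. Therefore
$$|S_d^{(l)}(v)|\le\|w^{(l)}\|_\infty P(N\le2d)\le\|w^{(l)}\|_\infty e^{2-v/2},$$
where we used $P(N\le2d)\le\min(1,e^{2d}Ee^{-N})$.

It follows that the $H_d$ form a bounded subset of the Schwartz space. Also $H_d^{\rm ft}(\omega)=1+O(\omega^{2d+2})$ near zero, so (4) applies and the bias is at most $C(\tau/\sqrt d)^\beta$. Together with (6), this gives
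$$E\{\widehat F_d(x)-F_n(x)\}^2\le C(\tau^2/\log n)^\beta+Cn^{1/(4\beta)-1}\tau. \tag{7}$$
If $\tau\le n^{-1/(4\beta)}$, the last term is $O(1/n)$. Otherwise it is $O(n^{-3/4})$, whereas $(\tau^2/\log n)^\beta\ge n^{-1/2}(\log n)^{-\beta}$. Finally, $E\{F_n(x)-F(x)\}^2\le1/n$. ∎

### Two lemmas

The first lemma constructs the perturbation. It uses the Mellin transform, as is usual for scale mixtures (see Belomestny and Goldenshluger, 2020). The transform of the design may have infinitely many zeros, so we cannot simply divide by it.

**Lemma 1.** *Let $s_j\in(0,1]$ satisfy $n^{-1}\sum_js_j^{-a}\le A$, and let $0<r<a$. There is a real odd function $g$ such that*

*(i) $|g^{(l)}(u)|\le C(1+|u|)^{-1-r}$ for $0\le l\le m+5$, with $C=C(m,a,A,r)$;*

*(ii) $\int_0^\infty g=1$;*

*(iii) the Fourier transform of $\bar g(t)=n^{-1}\sum_js_jg(s_jt)$ vanishes on $[-1,1]$.*

*Proof.* Let $M(z)=n^{-1}\sum_js_j^z$. Then $M(0)=1$ and $|M|\le A$ on $\mathbb H_+=\{\operatorname{Re}z>-a\}$. Put $q=m+7$ and
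$$S=\{-r\le\operatorname{Re}z\le q\},\qquad S'=\{-(a+r)/2<\operatorname{Re}z<q+1\}.$$
In Steps 1 and 2 we construct a function $V$, analytic near $\{\operatorname{Re}z\le q\}$ and bounded there by one, such that
$$V/M\text{ is analytic near }S,\qquad|V/M|\le1\text{ on }S,\qquad V(0)\ge c(m,a,A,r)>0. \tag{8}$$

We use two classical facts (Duren, 1970, Chapter 2), transferred to a half-plane by a conformal map. A Blaschke product converges if the product of the moduli of its factors is positive at one point. Dividing a bounded analytic function by the Blaschke product of some of its zeros does not increase its supremum norm.

*Step 1: the zeros.* Let $z_k$ be the zeros of $M$ in $S'$, with multiplicity, and let $x_k=\operatorname{Re}z_k$. Put $q'=2q+2+a$ and $\mathbb H_-=\{\operatorname{Re}z<q'\}$. With $x=\operatorname{Re}z$, the Blaschke factors $b_k^\pm$ of $z_k$ in $\mathbb H_\pm$ satisfy
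$$|b_k^+(z)|^{-2}=1+\frac{4(x+a)(x_k+a)}{|z-z_k|^2},\qquad|b_k^-(z)|^{-2}=1+\frac{4(q'-x)(q'-x_k)}{|z-z_k|^2}.$$
For $z\in S$, the ratio of the second numerator to the first lies between $1$ and $C_1=2(q'+a)^2/(a-r)^2$. Bernoulli's inequality then gives
$$|b_k^+|^{C_1}\le|b_k^-|\le|b_k^+|\quad\text{on }S .$$

Factor $M=AB_+M_1$, where $B_+=\prod_kb_k^+$. Then $|M_1|\le1$ on $\mathbb H_+$, and $M_1$ has no zeros in $S'$. Both $|B_+(0)|$ and $|M_1(0)|$ are at least $1/A$. Consequently $B_-=\prod_kb_k^-$ converges in $\mathbb H_-$, with $|B_-(0)|\ge A^{-C_1}$ and $|B_-|\le|B_+|$ on $S$.

*Step 2: the zero-free factor.* The function $U=-\log|M_1|$ is nonnegative and harmonic on $S'$. By Harnack's inequality, there is a positive integer $C_2=C_2(m,a,r)$ such that $U(z)\le C_2U(z')$ whenever $z,z'\in S$ have the same imaginary part. Let $z^\dagger=q-r-\bar z$ be the reflection in the midline of $S$, and define
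$$V(z)=e^{i\theta}B_-(z)\Big\{\overline{M_1(z^\dagger)}\Big\}^{C_2},$$
with $\theta$ chosen so that $V(0)>0$.

This function is analytic and bounded by one for $\operatorname{Re}z<q+a-r$. On $S$ we have $|M_1(z^\dagger)|^{C_2}\le|M_1(z)|$, so $|V|\le|M|$. The zeros of $B_-$ cancel those of $M$ in $S'$. Finally, $U(0^\dagger)\le C_2U(0)\le C_2\log A$, so $V(0)\ge A^{-C_1-C_2^2}$. This proves (8).

*Step 3: inversion.* Let $k_0=\lfloor r\rfloor+2$. For $\omega>0$ put
$$Q(z)=\frac{V(z)}{M(z)(q+1-z)^{k_0+2}},\qquad\gamma(\omega)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}z=0}Q(z)\omega^{-z}dz .$$
Moving the contour to either edge of $S$ gives
$$|\omega^l\gamma^{(l)}(\omega)|\le C\min(\omega^r,\omega^{-q}),\qquad0\le l\le k_0.$$

Define $g(u)=\pi^{-1}\int_0^\infty\gamma(\omega)\sin(\omega u)\,d\omega$. Insert a smooth dyadic partition of unity in $\omega$. Bound each piece both directly and after $k_0$ integrations by parts. For $l\le q-2=m+5$, this yields
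$$|g^{(l)}(u)|\le C\sum_{k\in\mathbb Z}\frac{2^{k(l+1)}\min(2^{kr},2^{-kq})}{(1+2^k|u|)^{k_0}}\le C(1+|u|)^{-1-r},$$
because $k_0>1+r$. The Riemann–Lebesgue lemma and Mellin inversion give
$$\int_0^\infty g=\frac1\pi\int_0^\infty\frac{\gamma(\omega)}\omega\,d\omega=\frac{Q(0)}\pi\ge c.$$
Dividing $g$ by this number gives (i) and (ii).

For $\omega>0$, $\bar g^{\rm ft}(\omega)$ is a constant multiple of
$$\frac1n\sum_j\gamma(\omega/s_j)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}z=0}\frac{V(z)\,\omega^{-z}}{(q+1-z)^{k_0+2}}\,dz .$$
Since $V$ is bounded on the left half-plane, the contour can be moved arbitrarily far to the left. For $\omega\le1$ the integral then tends to zero. As $\bar g$ is odd, (iii) follows. ∎

The second lemma compares unordered samples of non-identically distributed variables. Han and Niles-Weed (2024) obtained dimension-free comparisons of such samples with i.i.d. samples, and with samples in which one component is changed. We need a distance that is small when all components change but their sum is nearly preserved.

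**Lemma 2.** *Let $p_1,\dots,p_n$ be positive densities. Let $\int\Delta_i=0$ and $|\Delta_i|\le\delta p_i$, with $\delta\le1/2$. Suppose there is a set $J$ of at least $n/2$ indices such that $p_i\le\kappa_ip_j$ for all $i$ and all $j\in J$. Then every measurable symmetric function $\Psi$ with $|\Psi|\le1$ satisfies*
$$\Big|\int\Psi\prod_i(p_i+\Delta_i)-\int\Psi\prod_ip_i\Big|\le\Big\|\sum_i\Delta_i\Big\|_1+5\delta\Big(\frac1n\sum_i\kappa_i\Big)^{1/2}.$$

*Proof.* For $0\le\theta\le1$, let the $T_i$ be independent with densities $\tilde p_i=p_i+\theta\Delta_i$. Put $\ell_i=\Delta_i(T_i)/\tilde p_i(T_i)$, so that $\frac d{d\theta}E\Psi=\sum_iE(\Psi\ell_i)$.

For $i\ne j$, interchange the integration variables $t_i$ and $t_j$. By the symmetry of $\Psi$,
$$E\Big\{\Psi\ell_i\frac{\tilde p_i(T_j)}{\tilde p_j(T_j)}\Big\}=E\Big\{\Psi\frac{\Delta_i(T_j)}{\tilde p_j(T_j)}\Big\}.$$
This is also trivially true for $i=j$. Let $U_{ij}=\ell_i\{\tilde p_i(T_j)/\tilde p_j(T_j)-1\}$, so that $U_{ii}=0$. Averaging the identity over $j\in J$ and summing over $i$ gives
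$$\frac d{d\theta}E\Psi=\frac1{|J|}\sum_{j\in J}E\Big\{\Psi\frac{\sum_i\Delta_i(T_j)}{\tilde p_j(T_j)}\Big\}-E(\Psi U),\qquad U=\frac1{|J|}\sum_i\sum_{j\in J}U_{ij}.$$
The first term is at most $\|\sum_i\Delta_i\|_1$ in absolute value.

For $i\ne j$, the two factors of $U_{ij}$ are independent and centered, with second moments at most $2\delta^2$ and $3\kappa_i$. In particular, $U_{ij}$ and $U_{kl}$ are orthogonal unless $\{i,j\}=\{k,l\}$. Hence
$$EU^2\le\frac2{|J|^2}\sum_i\sum_{j\in J}6\delta^2\kappa_i\le\frac{24\delta^2}n\sum_i\kappa_i .$$
Integrating over $\theta$ proves the lemma. ∎

### Proof of Theorem 1(b)

Fix $0<r<a$. Let $f_0(u)$ be the density proportional to $(1+u^2/v_0^2)^{-(1+r)/2}$, with $v_0$ large enough that its Hölder constant is at most $L/2$. Below, $c_0>0$ is a sufficiently small constant, and the constants $C$ do not depend on it.

*Step 1: the term $n^{-1}$.* Take a smooth compactly supported function $\chi_0$ equal to one on $[-1,1]$. The densities $f_0$ and $f_0+c_0n^{-1/2}\chi_0'$ are in the class, and their $\chi^2$-divergence is at most $Cc_0^2/n$. Their distribution functions differ by $c_0n^{-1/2}$ on $[-1,1]$. The two-point bound gives $R_n(\mu)\ge c/n$, even if the $X_j$ are observed.

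*Step 2: one prior for all $x$.* Let $h=\tau/W\le1$, and take $g$ from Lemma 1 with $s_j=\sigma_j/\tau$. Expand in a cosine series:
$$g(u-\cos\vartheta)=\sum_{l\ge0}g_l(u)\cos(l\vartheta).$$
Each $g_l$ has integral zero. Four integrations by parts in $\vartheta$ give
$$|g_l^{(i)}(u)|\le C(1+l)^{-4}(1+|u|)^{-1-r},\qquad0\le i\le m+1.$$
Let the $\xi_{kl}$ be independent and uniform on $[-1,1]$, with joint law $\Pi$. Define
$$f_\xi(u)=f_0(u)+c_0h^{\beta-1}\sum_{k\in\mathbb Z,\ |k|\le1/h}\ \sum_{l\ge0}(1+l)^2\xi_{kl}\,g_l(u/h-k).$$

Considering $|u|\le2$ and $|u|>2$ separately shows that $\sum_{|k|\le1/h}(1+|u/h-k|)^{-1-r}\le C(1+|u|)^{-1-r}$. Hence
$$|(f_\xi-f_0)^{(i)}(u)|\le Cc_0h^{\beta-1-i}(1+|u|)^{-1-r},\qquad0\le i\le m+1.$$
The increment of $(f_\xi-f_0)^{(m)}$ between $u$ and $v$ is therefore at most $Cc_0\min(h^\alpha,h^{\alpha-1}|u-v|)\le Cc_0|u-v|^\alpha$. For small $c_0$, every $F_\xi$ belongs to $\mathcal F$, and $f_0/2\le f_\xi\le3f_0/2$.

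*Step 3: a shift that the curve does not detect.* Fix $x\in[-1,1]$ and write $x/h=k+\cos\vartheta$, with an integer $|k|\le1/h$. Let $e$ have coordinates $e_{kl}=\cos(l\vartheta)/(1+l)^2$ for this $k$, and zero for all other $k$. Let $\Omega$ be the set of $\xi$ for which both $\xi$ and $\xi+e$ have all coordinates in $[-1,1]$. Then
$$\Pi(\Omega)\ge1-\tfrac12\sum_l(1+l)^{-2}>\tfrac16,$$
and translation by $e$ carries $\Pi|_\Omega$ to $\Pi|_{\Omega+e}$. For $\xi\in\Omega$,
$$\Delta(u):=f_{\xi+e}(u)-f_\xi(u)=c_0h^{\beta-1}g\Big(\frac{u-x}h\Big),\qquad|F_{\xi+e}(x)-F_\xi(x)|=c_0h^\beta .$$

Under $f_\xi$, the density of $T_j$ is $p_j=\rho_j*\phi$, where $\rho_j(t)=\sigma_jf_\xi(x-\sigma_jt)$. Under $f_{\xi+e}$ it is $p_j+\Delta_j$, where $\Delta_j=\{\sigma_j\Delta(x-\sigma_j\cdot)\}*\phi$. We check the hypotheses of Lemma 2.

Since $|\Delta|\le Cc_0h^{\beta-1}f_\xi$, we may take $\delta=Cc_0h^{\beta-1}$. Since $\rho_j(t)$ is within constant factors of $\sigma_j(1+\sigma_j|t|)^{-1-r}$,
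$$\rho_i\le C\max\{\sigma_i/\sigma_j,(\sigma_j/\sigma_i)^r\}\,\rho_j .$$
Convolution with $\phi$ preserves this inequality. By (D), the set $J=\{j:s_j^{-a}\le2A\}$ has at least $n/2$ elements. We may thus take $\kappa_i=Cs_i^{-a}$, whose average is bounded.

Moreover,
$$\sum_j\Delta_j=-nc_0h^\beta\{W\bar g(W\cdot)\}*\phi .$$
By Lemma 1(iii) and (5), its $L^1$ norm is at most $Cc_0/n$. The curve at $x$ is symmetric in the $T_j$. Lemma 2 therefore bounds the total variation distance between its laws under $f_\xi$ and $f_{\xi+e}$ by
$$Cc_0(n^{-1}+h^{\beta-1})\le\tfrac12 . \tag{9}$$

*Step 4: conclusion.* Apply the two-point bound to $\xi$ and $\xi+e$, and integrate over $\Omega$. Every extrapolation estimator satisfies
$$2\int E_\xi\{\widehat F(x)-F_\xi(x)\}^2\,\Pi(d\xi)\ge\frac16\cdot\frac{c_0^2h^{2\beta}}8 .$$
The prior does not depend on $x$, so we may integrate with respect to $\mu$. This gives $R_n(\mu)\ge c(\tau^2/\log n)^\beta$. Together with Step 1, it proves (b). ∎

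### Proof of Corollary 1

Part (a) follows from (7).

For (b), consider the densities $f_0+\theta\Delta$, $0\le\theta\le1$, with $\Delta$ as in Step 3. Denote their distribution functions by $F_\theta$. The bound (9) applies to $f_0$ and each of these densities, and it tends to zero because $h\le1/W$. Since $F_\theta(x)=F_0(x)-\theta c_0h^\beta$,
$$\int_0^1P_\theta\{F_\theta(x)\in I_n\}\,d\theta\le E_0\int_0^11\{F_\theta(x)\in I_n\}\,d\theta+o(1)\le\frac{O(n^{-1/2})}{c_0h^\beta}+o(1)\to0.\qquad∎$$

### Proof of Proposition 2

Take a smooth real function $\gamma_*$ with compact support in $(1,2)$ and $\int\gamma_*(\omega)\omega^{-1}d\omega=1$. Put $g_*(u)=\int\gamma_*(\omega)\sin(\omega u)\,d\omega$. This is an odd Schwartz function with $\int_0^\infty g_*=1$. Define
$$k(u)=c_0W^{1-\beta}g_*(Wu)e^{-u^2},\qquad\Delta(u)=k(u)+b^{-1}\{uk(u)\}' .$$

Then $\Delta$ is odd, and $|\Delta^{(i)}(u)|\le Cc_0W^{1-\beta+i}e^{-u^2/2}$ for $i\le m+1$. Suppose that $f_0$ has variance at least one and Hölder constant at most $L/2$. For small $c_0$, the density $f_0+\Delta$ then lies in the stated class.

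By dominated convergence, $\int_0^\infty\Delta=\int_0^\infty k=c_0W^{-\beta}\{1+o(1)\}$ as $W\to\infty$. Enlarging $W$ by a fixed factor if necessary, we may assume that this is at least $c_0W^{-\beta}/2$ for all $n\ge2$.

The $T_j$ are now i.i.d., and
$$\int_0^1s\Delta(st)\,bs^{b-1}ds=\int_0^1\frac\partial{\partial s}\{s^{b+1}k(st)\}\,ds=k(t).$$
Their densities under $f_0$ and $f_0+\Delta$ therefore differ by $k*\phi$, up to sign. A Gaussian integral gives
$$\Big|\int e^{i\omega u-u^2}\phi(t-u)\,du\Big|=3^{-1/2}e^{-t^2/3-\omega^2/6}.$$
Only frequencies $|\omega|\ge W$ occur in $g_*(W\cdot)$, so $n\|k*\phi\|_1\le Cc_0ne^{-W^2/6}\le1/2$. The two-point bound completes the proof. ∎

### Proof of Theorem 2

(a) The upper bound follows from Theorem 1(a).

For the lower bound, we may assume $p_0>0$. Put $\zeta=p/(1-p)$ and $\zeta_0=p_0/(1-p_0)<1$. Let $D$ be the dilation $(Dk)(u)=\eta k(\eta u)$. It preserves integrals over $(0,\infty)$ and $(-\infty,0)$, and does not increase Hölder constants. Take $f_0$ from the proof of Theorem 1(b) with $r=1$, and $g_*$ from the preceding proof. Set
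$$\Delta_*(u)=c_0W^{1-\beta}g_*(Wu),\qquad f=(1-\zeta_0)\sum_{l\ge0}\zeta_0^lD^lf_0,\qquad\Delta=\sum_{l\ge0}(-\zeta)^lD^l\Delta_* .$$

Then $|\Delta|\le Cc_0W^{1-\beta}f$, and both $f$ and $f+\Delta$ are in the class for small $c_0$. Also
$$Df\le f/\zeta_0,\qquad(1-p)\Delta+pD\Delta=(1-p)\Delta_*,\qquad\int_0^\infty\Delta=\frac{c_0W^{-\beta}}{1+\zeta}.$$
By the first relation, Lemma 2 applies at $x=0$ with $J=\{j:\sigma_j=1\}$ and $\kappa_i=1/\zeta_0$. By the second relation and (5), $\|\sum_j\Delta_j\|_1\le Cc_0/n$. The two laws of the curve are thus within distance $1/2$ for small $c_0$. The third relation and the two-point bound give the result.

(b) Now put $\zeta=(1-p)/p\le1$ and $\lambda_l=\eta^{-2l}-1$. Interpret $\widehat G(x,0)$ as the limit when $\lambda\downarrow0$, and define
$$\widehat F(x)=\frac12+\frac1p\sum_{l\ge0}(-\zeta)^l\Big\{\widehat G(x,\lambda_l)-\frac12\Big\}.$$
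For each $t$, the series $\sum_l(-\zeta)^l\{\Phi(t/\sqrt{\lambda_l})-1/2\}$ alternates, with terms decreasing in modulus to zero. It converges, and its partial sums are bounded by $1/2$. Hence $\operatorname{Var}\widehat F(x)\le1/(4p^2n)\le1/n$, and expectations may be taken term by term.

Let $\Gamma(v)=EF(x-\sqrt v\,Z_1)-1/2$, which tends to zero as $v\to\infty$. Then
$$E\widehat G(x,\lambda_l)-\tfrac12=p\{\Gamma(\eta^{2-2l})+\zeta\,\Gamma(\eta^{-2l})\}.$$
The series of expectations telescopes, giving $E\widehat F(x)=EF(x-\eta Z_1)$. The bias is at most $\|f\|_\infty\eta$, which proves (b). ∎
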